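# The Critical Horizon for Convexificator Optimality Conditions in Continuous-Time Problems with Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known KKT theorem for continuous-time problems requires only continuous data, bounded upper semi-regular convexificators and a pointwise Mangasarian–Fromovitz condition. We determine how far it extends when the data also depend on finitely many delayed values of the unknown. For measurable, uniformly bounded convexificators, the extension holds for all problems on $[0,T]$ if and only if $T<T^*$, where $T^*$ is computed from the delays by a subtractive algorithm. This horizon is infinite for commensurable delays, equals the sum of the delays for two incommensurable ones, and equals $5(\sqrt2-1)$ for the delays $1,\sqrt2,\sqrt3$. For each $T\ge T^*$ we construct a counterexample with affine constraints and a Slater point. Under a uniform Mangasarian–Fromovitz condition, bounded multipliers exist again if $\log(1/\delta)\in L^{q-1}$. Here $\delta(t)$ is a radius on which first-order estimates hold, and $q$ is an explicit integer determined by the delays and $T$. For $T>T^*$, the space $L^{q-1}$ cannot be replaced by weak $L^{q-1}$.

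**Keywords.** Continuous-time programming, convexificator, KKT conditions, incommensurable delays.

## 1 Introduction

Continuous-time programming began with Bellman's bottleneck problems [3], and delayed constraints were already studied by Farr and Hanson [10]. For problems without delays, Brandão, Rojas-Medar and Silva [5] treated Lipschitz data, and do Monte and de Oliveira [7] treated smooth data under a Mangasarian–Fromovitz condition. Asymptotic KKT conditions and an associated constraint qualification have recently been developed in [8, 17].

Convexificators [14], in the upper semi-regular form of [9], make it possible to leave the Lipschitz setting. Theorem 2 of [1] states a KKT rule, as an inclusion in an Aumann integral, for data that are merely continuous. Its hypotheses concern each time separately. In particular, the neighbourhood in which the convexificators describe the data may shrink arbitrarily as time varies.

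We ask how much coupling between different times such a theorem can tolerate. A Volterra term is excluded by a familiar state-constraint example. The function $R=0$ minimizes $-\int_0^TR$ subject to $\int_0^tR\le T-t$, although the constraint is inactive for all $t<T$ and the objective has nonzero derivative. We therefore consider coupling through finitely many delays.

In optimal control, commensurable delays can be removed by Guinn's transformation [13]. Göllmann, Kern and Maurer [12] use it to obtain multipliers for smooth problems with mixed constraints. Boccia and Vinter [4] allow incommensurable delays, with Lipschitz dependence on the state and without mixed constraints. We know of no earlier result that determines when incommensurability actually prevents the existence of multipliers.

We answer this question for measurable, uniformly bounded convexificators. The rule of [1] extends precisely to the horizons $T<T^*$ (Theorems 1 and 3). For $T\ge T^*$, a uniform constraint qualification and a logarithmic moment condition restore the rule, even in pointwise form (Theorem 2). The order of the moment is optimal for every $T>T^*$ (Theorem 3). The proof in [1] exchanges an upper limit and an integral without a dominating function, so we do not use that theorem. Our proof of Theorem 1 also covers the undelayed case.

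Several tools come from other subjects. The algorithm defining $T^*$ is the fully subtractive algorithm. Meester [16] used it to find critical values in percolation models defined by rotations, and the same reduction appears in extensions of the Fine–Wilf theorem [11, 18]. The connectivity threshold in Lemma 1 is a version of those results. Lemma 2 adapts the tempering construction of ergodic theory [2], and Lemma 3 is a standard marker construction [15]. We prove the forms that we need.

Section 2 sets up the problem and studies a graph associated with the delays. Section 3 contains the optimality conditions and the counterexample.

## 2 Notations and Preliminaries

Put $J=[0,T)$ and fix a set $S=\{\tau_1,\dots,\tau_k\}$ of positive delays. Let $\tau_0=0$. We write $|\cdot|$ for both the Euclidean norm and Lebesgue measure. A function $R\in L^\infty_m(J)$ is extended by zero to negative times, and

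$$R[t]=\big(R(t),R(t-\tau_1),\dots,R(t-\tau_k)\big)\in\mathbb R^{(k+1)m}.$$

Any other prescribed history can be absorbed into the data. For an open set $Z\subset L^\infty_m(J)$, consider

$$
\begin{aligned}
\text{(DP)}\qquad \min\ &\Theta(R)=\int_J\theta(t,R[t])\,dt,\\
\text{s.t. }\ &\rho_i(t,R[t])\le0\quad\text{a.e.},\quad i=1,\dots,r,\qquad R\in Z.
\end{aligned}
$$

The real functions $\theta,\rho_i$ are Lebesgue$\,\otimes\,$Borel measurable, and $\theta(\cdot,R[\cdot])$ is integrable for every $R\in Z$. Local minimizers are understood in the $L^\infty$ norm.

A closed set $\partial^*\psi(y)$ is an *upper semi-regular convexificator* (u.s.r.c.) of $\psi$ at $y$ if, for every $x$,

$$\limsup_{s\downarrow0}\frac{\psi(y+sx)-\psi(y)}s\le\sup_{\zeta\in\partial^*\psi(y)}\langle\zeta,x\rangle.$$

At a feasible point $\bar R$ we use the hypothesis of [1], with measurability and the meaning of boundedness made explicit.

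**(A)** For a.e. $t$, the functions $\theta(t,\cdot),\rho_1(t,\cdot),\dots,\rho_r(t,\cdot)$ are continuous at $\bar R[t]$ and have u.s.r.c. there. Their convex hulls $C_0(t),\dots,C_r(t)$ are measurable multifunctions contained in a fixed ball $\{|\zeta|\le B\}$.

The sets $C_i(t)$ are compact. We denote their support functions by $h_i(t,\cdot)$ and put $A_i=\{t:\rho_i(t,\bar R[t])=0\}$.

For $w=(w_0,\dots,w_k):J\to\mathbb R^{(k+1)m}$, extended by zero outside $J$, define

$$w^\sharp(t)=\sum_{j=0}^kw_j(t+\tau_j),\qquad t\in J.$$

This operation is the adjoint of $d\mapsto d[\cdot]$, that is, $\int_J\langle w(t),d[t]\rangle\,dt=\int_J\langle w^\sharp,d\rangle\,dt$.

**Proposition 1** ([6, Theorems III.22 and III.23]). *If $X\subset J\times\mathbb R^N$ is Lebesgue$\,\otimes\,$Borel measurable, then its projection on $J$ is Lebesgue measurable. On this projection there is a measurable function $y$ with $(t,y(t))\in X$.*

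We now define the critical horizon. Starting from $S_0=S$, set

$$a_n=\min S_n,\qquad S_{n+1}=\{a_n\}\cup\{s-a_n:s\in S_n,\ s>a_n\},\qquad T^*=\sum_{n\ge0}a_n.$$

If there are no delays, put $T^*=\infty$. Let

$$T_n=T-\sum_{l<n}a_l,\qquad S_n'=S_n\cap(0,T_n).$$

Suppose that $T\ge T^*$. Then every $T_n$ is positive, $a_n\in S_n'$, and

$$S_{n+1}'\subset\{a_n\}\cup\{s-a_n:s\in S_n',\ s>a_n\}.\tag{1}$$

Hence the dimension of the rational span of $S'_n$ is nonincreasing in $n$. We call its eventual value $q=q(S,T)$ the *effective rank*.

**Example 1.** If all delays are integer multiples of some $g>0$, then $a_n\ge g$ and $T^*=\infty$.

If $S=\{\tau_1,\tau_2\}$ with irrational ratio, the algorithm is Euclid's. Both elements tend to zero, and their sum decreases by $a_n$ at step $n$. Thus $T^*=\tau_1+\tau_2$, and $q=2$ for all $T\ge T^*$.

**Example 2.** For $S=\{1,\sqrt2,\sqrt3\}$, six steps give $a_0+\dots+a_5=2$ and

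$$S_6=\{6\sqrt2-2\sqrt3-5,\quad 2\sqrt3-\sqrt2-2,\quad 4+\sqrt3-4\sqrt2\}.$$

The first two elements are incommensurable, and their sum $5\sqrt2-7$ is smaller than the third. Later steps preserve the difference between the third element and the sum of the other two, so the third is never the minimum. By Example 1,

$$T^*=5(\sqrt2-1)\approx2.0711.$$

We have $q=2$ for $T^*\le T\le6+\sqrt3-4\sqrt2\approx2.0752$, and $q=3$ for larger $T$.

Let $G$ be the graph on $J$ in which $t$ and $t'$ are adjacent when $|t-t'|\in S$. Write $\operatorname{dist}$ for its path distance, $O(t)$ for the component of $t$, and $V(t,\ell)$ for the number of vertices within distance $\ell$ of $t$. Let $W$ be the set of points whose component is infinite.

Each $O(t)$ lies in $t+\Gamma$, where $\Gamma$ is the countable group generated by $S$. The functions $t\mapsto\operatorname{dist}(t,t+\gamma)$ are Borel, and hence so is $W$. The components that meet a given null set form a null set, which we discard without further comment. Summing over $t'=t+\gamma$ and using translation invariance gives the mass transport identity

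$$\int_J\sum_{t'\in O(t)}f(t,t')\,dt=\int_J\sum_{t\in O(t')}f(t,t')\,dt'.\tag{2}$$

It holds for every $f\ge0$ such that the functions $t\mapsto f(t,t+\gamma)$ are measurable.

**Lemma 1.** *The following hold, with positive constants $c_1,c_2$ depending only on $S$ and $T$.*

1. *If $T<T^*$, the components of $G$ have uniformly bounded cardinality.*
2. *If $T\ge T^*$, then $|W|>0$ and $V(t,\ell)\le c_1(1+\ell)^{q-1}$ for all $t\in J$, $\ell\ge0$. In particular, $q\ge2$.*
3. *If $T>T^*$, then $V(t,\ell)\ge c_2\ell^{q-1}$ for all $t\in W$, $\ell\ge1$.*

*Proof.* When $T_n>0$, let $G_n$ be the graph on $[0,T_n)$ defined by $S_n$. We first compare $G_n$ and $G_{n+1}$, assuming $T_{n+1}>0$.

A vertex $t\ge T_{n+1}$ of $G_n$ has no larger neighbour. It is isolated if $t<a_n$, and otherwise it is adjacent to $t-a_n\in[0,T_{n+1})$. On the non-isolated vertices define

$$\pi_n(t)=\begin{cases}t,&t<T_{n+1},\\ t-a_n,&t\ge T_{n+1}.\end{cases}$$

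This map is at most two-to-one.

Let $\{t,t+s\}$, with $s\in S_n$, be an edge of $G_n$. Then $\pi_n(t)=t$, and consecutive terms of $t,\ t+s-a_n,\ \pi_n(t+s)$ are equal or adjacent in $G_{n+1}$. So $\pi_n$ at most doubles distances. If $b_n(\ell)$ is the largest cardinality of a ball of radius $\ell$ in $G_n$, we obtain

$$b_n(\ell)\le2b_{n+1}(2\ell).\tag{3}$$

Conversely, an edge of $G_{n+1}$ of length $a_n$ is an edge of $G_n$. An edge $\{t,t+s-a_n\}$ can be replaced by the path $t,\ t+s,\ t+s-a_n$ in $G_n$. By induction, vertices at distance $\ell$ in $G_n$ are at distance at most $2^n\ell$ in $G$.

(1) There is an $n$ with $0<T_n\le a_n$. Then $G_n$ has no edges, and (3) shows that each component of $G$ has at most $2^n$ points.

(2) By (1), the cardinality of $S_n'$ is nonincreasing, and it drops whenever $T_{n+1}\le a_n$. Hence there is an $n_0$ such that $T_n>2a_n$ for all $n\ge n_0$. For these $n$, every vertex $t$ of $G_n$ is adjacent to $t+a_n$ or to $t-a_n$.

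Applying the maps $\pi_n$, we see that the component in $G$ of any $t\in[0,T_{n_0})$ contains two points differing by $a_n$, for every $n\ge n_0$. Since $a_n\to0$, this component is infinite. Thus $[0,T_{n_0})\subset W$.

Next choose $n$ such that $S_n'$ generates a free abelian group of rank $q$, and fix a basis of this group. The displacement along a path of length at most $\ell$ in $G_n$ has coordinates of size $O(\ell)$ and absolute value less than $T$. Once $q-1$ coordinates are fixed, only boundedly many values remain for the last one. Hence $b_n(\ell)=O((1+\ell)^{q-1})$, and (3) transfers this bound to $G$.

(3) Put $g_n=T_n-\max S_n'>0$. By (1),

$$g_{n+1}\ge\min\{g_n,\ T_{n+1}-a_n\}.$$

Since $T_{n+1}-a_n\to T-T^*>0$, we have $\inf_n g_n>0$. Fix $n$ with $a_n\le g_n$, and choose $s_2,\dots,s_q\in S_n'$ so that $a_n,s_2,\dots,s_q$ are rationally independent.

Let $t\in W$. Its successive images under $\pi_0,\dots,\pi_{n-1}$ have infinite components in the corresponding graphs, so all of them are defined. Further steps of $-a_n$ lead to a point $t_0\in[0,a_n)$ whose distance from $t$ is bounded independently of $t$.

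From any point of $[0,a_n)$, the step $+s_j$ is allowed in $G_n$. Boundedly many steps of $-a_n$ then return to $[0,a_n)$. Therefore the points

$$t_0+z_2s_2+\dots+z_qs_q\pmod{a_n},\qquad z_j\in\{0,\dots,\ell\},$$

lie within distance $O(1+\ell)$ of $t$. They are distinct, which proves the bound. ∎

For $\kappa>1$, call a function $\chi\ge0$ *$\kappa$-tempered* if $\chi(t')\le\kappa\chi(t)$ whenever $t$ and $t'$ are adjacent. For measurable $u:J\to[0,\infty)$, put

$$M_\kappa u(t)=\sup_{t'\in O(t)}\kappa^{-\operatorname{dist}(t,t')}u(t').$$

This is a measurable $\kappa$-tempered majorant of $u$, and it is bounded if $u$ is bounded.

**Lemma 2.** *Let $T\ge T^*$ and $\kappa>1$.*

1. *There is a constant $c(\kappa)$ such that $\int_JM_\kappa u\le c(\kappa)\int_Ju$ for all $u$.*
2. *If $u\ge1$ and $(\log u)^{q-1}$ is integrable, then $M_\kappa u<\infty$ a.e.*

*Proof.* For the first assertion, bound the supremum by the sum and apply (2). By Lemma 1, we may take $c(\kappa)=c_1\sum_{\ell\ge0}\kappa^{-\ell}(1+\ell)^{q-1}$.

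For the second, let $N(t)$ count the points $t'\in O(t)$ with $u(t')>\kappa^{\operatorname{dist}(t,t')}$. By (2),

$$\int_JN(t)\,dt\le\int_JV\big(t',\log_\kappa u(t')\big)\,dt'<\infty.$$

So, for a.e. $t$, only finitely many terms in the supremum exceed $1$. ∎

**Lemma 3.** *For every integer $\ell\ge1$ there is a Borel set $E_\ell\subset W$ such that each point of $W$ is within distance $2\ell$ of $E_\ell$, and $\int_{E_\ell}V(t,\ell)\,dt\le T$.*

*Proof.* Paths of length at most $2\ell$ have only finitely many possible displacements. We can therefore divide $J$ into finitely many intervals so short that distinct points of the same interval are at graph distance greater than $2\ell$.

Treat these intervals in order. In each, select all points of $W$ at distance greater than $2\ell$ from the points selected in earlier intervals. The resulting set $E_\ell$ is Borel and has the covering property. The balls of radius $\ell$ about its points are disjoint, so (2) gives the integral bound. ∎

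## 3 Main Results

We first state the constraint qualification and the KKT rule of [1] for (DP).

**Definition 1.** The *GMFCQ* holds at $\bar R$ if there is $v\in L^\infty_m(J)$ such that $h_i(t,v[t])<0$ a.e. on $A_i$, for $i=1,\dots,r$. It holds *uniformly* if these values are bounded above by a negative constant.

**Definition 2.** A *multiplier* is a measurable function $\lambda:J\to[0,\infty)^r$ with $\lambda_i=0$ a.e. outside $A_i$. For measurable selections $\zeta_i(t)\in C_i(t)$, put

$$w=\zeta_0+\sum_{i=1}^r\lambda_i\zeta_i.$$

The multiplier satisfies the *pointwise rule* if the selections can be chosen so that $w^\sharp=0$ a.e. It satisfies the *integrated rule* if it is integrable and they can be chosen so that $\int_Jw^\sharp\,dt=0$.

For integrable multipliers, the pointwise rule implies the integrated rule. Without delays, the integrated rule with $\lambda\in L^\infty_r$ is the conclusion of [1, Theorem 2].

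**Theorem 1.** *Let $T<T^*$, and let $\bar R$ be a local minimizer of (DP) at which (A) and the GMFCQ hold. Then some multiplier satisfies the pointwise rule, and some multiplier in $L^\infty_r$ satisfies the integrated rule. If the GMFCQ holds uniformly, a multiplier in $L^\infty_r$ satisfies the pointwise rule.*

*Proof.* For each finite set $F\subset\Gamma$ with $\min F=0$, let $D_F=\{t:O(t)=t+F\}$. By Lemma 1, the countably many Borel sets $D_F+\gamma$, $\gamma\in F$, partition $J$. For $y\in(\mathbb R^m)^F$, put

$$P_\gamma y=(y_\gamma,y_{\gamma-\tau_1},\dots,y_{\gamma-\tau_k}),$$

where entries with indices outside $F$ are zero. For $t\in D_F$, consider the finite-dimensional problem

$$
\begin{aligned}
\min_y\ &\sum_{\gamma\in F}\theta\big(t+\gamma,\bar R[t+\gamma]+P_\gamma y\big),\\
\text{s.t. }\ &\rho_i\big(t+\gamma,\bar R[t+\gamma]+P_\gamma y\big)\le0\quad\text{for all }i,\gamma.
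\end{aligned}\tag{4}
$$

Choose $\varepsilon>0$ such that the closed $\varepsilon$-ball about $\bar R$ lies in $Z$ and $\bar R$ is optimal in it. For a.e. $t\in D_F$, the point $y=0$ solves (4) subject to $|y|\le\varepsilon$. Otherwise Proposition 1 would give better feasible points $y(t)$, measurably on a set of positive measure. Adding $y_\gamma(t)$ to $\bar R(t+\gamma)$ for these $t$ would preserve feasibility and decrease $\Theta$.

Fix such a $t$, and consider the compact convex sets

$$K_0=\sum_{\gamma\in F}P_\gamma^{\top}C_0(t+\gamma),\qquad K_{i\gamma}=P_\gamma^{\top}C_i(t+\gamma)\quad(t+\gamma\in A_i).$$

The convex hull of their union contains $0$. If it did not, strict separation would give a vector $y$ at which all their support functions are negative. By the u.s.r.c. inequalities, the objective and the active constraints of (4) would be smaller at $sy$ than at $0$ for small $s>0$. The inactive constraints would remain negative by continuity, contradicting optimality.

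Write $0$ as a convex combination of points of these sets. The weight of $K_0$ is positive, since $(v(t+\gamma))_{\gamma\in F}$ has negative inner product with every point of every $K_{i\gamma}$. Dividing by this weight gives values $\lambda_i(t+\gamma)$ and $\zeta_i(t+\gamma)$ such that

$$\sum_{\gamma\in F}P_\gamma^{\top}w(t+\gamma)=0.\tag{5}$$

By Proposition 1 they can be chosen measurably in $t$. The block of (5) with index $\gamma$ is $w^\sharp(t+\gamma)=0$, so the pointwise rule holds.

If the GMFCQ holds with upper bound $-c<0$, pairing (5) with $(v(t+\gamma))_\gamma$ gives

$$c\sum_{i,\gamma}\lambda_i(t+\gamma)\le B\,(\#F)\operatorname*{ess\,sup}_{u\in J}|v[u]|.$$

Since $\#F$ is bounded, $\lambda\in L^\infty_r$.

It remains to obtain a bounded multiplier for the integrated rule without uniformity. On $D=\bigcup_FD_F$, define

$$g(t)=\sum_{u\in O(t)}\zeta_0^\sharp(u),\qquad L(t)=\max_{u\in O(t)}|\lambda(u)|.$$

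The function $g$ is bounded. Let $\mathcal K\subset\mathbb R^m$ be the convex cone of all integrals $\int_D\beta g$, where $\beta\ge0$ is measurable and both $\beta$ and $\beta L$ are bounded.

We claim that $z=\int_Dg$ belongs to $\mathcal K$. If not, proper separation gives a linear form $\varphi$ that is nonpositive on $\mathcal K$, nonnegative at $z$, and not identically zero on $\mathcal K\cup\{z\}$. Taking for $\beta$ the indicators of subsets of $\{L\le n\}$ shows that $\varphi(g)\le0$ a.e. Since $\varphi(z)\ge0$, it follows that $\varphi(g)=0$ a.e. Then $\varphi$ vanishes on $\mathcal K\cup\{z\}$, a contradiction.

Choose $\beta$ with $\int_D\beta g=z$, and extend it to be constant on each component. Multiplication by $\beta$ commutes with $\sharp$. For the bounded multiplier $\beta\lambda$ we therefore have $w^\sharp=(1-\beta)\zeta_0^\sharp$, whose integral is $\int_D(1-\beta)g=0$. ∎

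For $T\ge T^*$ we need quantitative information about the data near $\bar R[t]$.

**Definition 3.** Let $\eta>0$. A measurable function $\delta:J\to(0,1]$ is an *$\eta$-radius* if the following hold for a.e. $t$ and all $|x|\le\delta(t)$:

- $\theta(t,\bar R[t]+x)-\theta(t,\bar R[t])\le|x|/\delta(t)$;
- $\rho_i(t,\bar R[t]+x)\le0$ whenever $t\notin A_i$, and also whenever $t\in A_i$ and $h_i(t,x)\le-\eta|x|$.

For $p>0$, condition $(H_p)$ holds if for every $\eta>0$ there is an $\eta$-radius with $\int_J(\log(1/\delta))^p\,dt<\infty$.

For instance, suppose that $\theta(t,\cdot)$ has a measurable Lipschitz constant $L(t)\ge1$ on a ball of fixed radius about $\bar R[t]$. The requirement on the objective is then met when $\log L\in L^p$, which is much weaker than the usual assumption $L\in L^1$.

**Theorem 2.** *Let $T\ge T^*$, and let $\bar R$ be a local minimizer of (DP) at which (A), the uniform GMFCQ and $(H_{q-1})$ hold. Then a multiplier in $L^\infty_r$ satisfies the pointwise rule.*

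*Proof.* If $\chi$ is bounded and $\kappa$-tempered, then $|\chi(t-\tau_j)-\chi(t)|\le(\kappa-1)\chi(t)$ for $t\ge\tau_j$. Hence, for $d\in L^\infty_m$,

$$
\begin{aligned}
|(\chi d)[t]|&\le\kappa\chi(t)\,|d[t]|,\\
h_i(t,(\chi d)[t])&\le\chi(t)\big(h_i(t,d[t])+(\kappa-1)B\,|d[t]|\big).
\end{aligned}\tag{6}
$$

*Step 1.* Suppose that $d\in L^\infty_m$ and $b>0$ satisfy $h_i(t,d[t])\le-b$ a.e. on $A_i$, for all $i\ge1$. We show that

$$\int_Jh_0(t,d[t])\,dt\ge0.\tag{7}$$

Let $P>0$ be an essential upper bound for $|d[t]|$. Choose $\kappa\in(1,2]$ with $(\kappa-1)BP\le b/2$. Put $\eta=b/(4P)$, and take an $\eta$-radius $\delta$ from $(H_{q-1})$. The functions

$$\chi_n=\min\{1,\ n/M_\kappa(1/\delta)\}$$

are $\kappa$-tempered and satisfy $\chi_n\le n\delta$. By Lemma 2, they tend to $1$ a.e.

Put $x_n(t)=(\chi_nd)[t]$. By (6), $|x_n(t)|\le2P\chi_n(t)\le2Pn\delta(t)$ a.e. On $A_i$ we also have

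$$h_i(t,x_n(t))\le-\tfrac b2\chi_n(t)\le-\eta|x_n(t)|.$$

For fixed $n$ and all small $s>0$, Definition 3 now shows that $\bar R+s\chi_nd$ is feasible and that

$$\frac{\theta(t,\bar R[t]+sx_n(t))-\theta(t,\bar R[t])}{s}\le2Pn\quad\text{a.e.}$$

The integral of this quotient is nonnegative by optimality. The reverse Fatou lemma, applied along a sequence $s\downarrow0$, gives $\int_Jh_0(t,x_n(t))\,dt\ge0$. Letting $n\to\infty$ proves (7) by dominated convergence.

*Step 2.* Rescale $v$ so that $h_i(t,v[t])\le-2$ a.e. on $A_i$. Let $P_v>0$ be an essential upper bound for $|v[t]|$, and now fix $\kappa>1$ with $(\kappa-1)BP_v\le1$. Given any $d\in L^\infty_m$ and $b>0$, put

$$e(t)=\sum_{i=1}^r\mathbf 1_{A_i}(t)\max\{h_i(t,d[t]),0\},\qquad\chi=M_\kappa e+b,$$

using a bounded representative of $e$. By (6) and sublinearity,

$$h_i(t,(d+\chi v)[t])\le e(t)-\chi(t)\le-b\quad\text{a.e. on }A_i.$$

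Apply Step 1 to $d+\chi v$, use (6) and Lemma 2, and let $b\downarrow0$. With $\Lambda=\kappa BP_v\,c(\kappa)$, we obtain

$$\int_J\big(h_0(t,d[t])+\Lambda e(t)\big)\,dt\ge0\qquad\text{for all }d\in L^\infty_m.\tag{8}$$

*Step 3.* The integrand in (8) is the support function, evaluated at $d[t]$, of the compact convex set

$$Q(t)=C_0(t)+\sum_{i=1}^r\mathbf 1_{A_i}(t)\,[0,\Lambda]\,C_i(t).$$

The measurable selections of $Q$ form a bounded closed convex subset $\mathcal Q$ of $L^2$. Thus $\{w^\sharp:w\in\mathcal Q\}$ is convex and weakly compact.

If this set did not contain $0$, separation and the density of $L^\infty_m$ in $L^2_m$ would give $d\in L^\infty_m$ with

$$\sup_{w\in\mathcal Q}\int_J\langle w(t),d[t]\rangle\,dt<0.$$

Proposition 1 lets us select pointwise maximizers, so this supremum equals the integral in (8). This is a contradiction.

Hence some $w\in\mathcal Q$ satisfies $w^\sharp=0$. By Proposition 1 again, $w=\zeta_0+\sum_i\lambda_i\zeta_i$ with measurable $\zeta_i(t)\in C_i(t)$ and $0\le\lambda_i\le\Lambda\mathbf 1_{A_i}$. ∎

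One construction shows that both the horizon in Theorem 1 and, for $T>T^*$, the exponent in Theorem 2 are optimal.

**Theorem 3.** *Let $T\ge T^*$ and $0<\alpha<1$. Put $p=q-1$ if $T>T^*$, and $p=1$ if $T=T^*$. There is a problem (DP), with $m=1$ and $Z$ the open unit ball, that has $\bar R=0$ as a global minimizer and has the following properties.*

1. *The constraints are affine in $x$, and $R\equiv1/2$ satisfies them with uniformly positive slack.*
2. *For a.e. $t$, the function $\theta(t,\cdot)$ is $C^\infty$ and is linear near $0$. It is $\alpha$-Hölder on bounded sets, uniformly in $t$.*
3. *With the gradients as convexificators, (A) and the uniform GMFCQ hold.*
4. *One function $\delta$ is an $\eta$-radius for every $\eta>0$, and $|\{\log(1/\delta)>s\}|\le Cs^{-p}$ for some $C$ and all $s>0$.*
5. *No integrable multiplier satisfies the integrated rule.*

*Proof.* Choose $\kappa>1$ with $(2\kappa^2)^\alpha<2$, and write $x=(x_0,\dots,x_k)$. For $j=1,\dots,k$ and $t\ge\tau_j$, define

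$$\rho_{2j-1}(t,x)=x_0-\kappa x_j,\qquad\rho_{2j}(t,x)=x_j-\kappa x_0.$$

For $t<\tau_j$, let both functions equal $-1$. Property 1 is immediate.

On $W$ we always have $V(t,\ell)\ge\ell+1$ for integers $\ell\ge1$. Together with Lemmas 1 and 3, this gives $|E_\ell|=O(\ell^{-p})$. For $l\ge1$, put $U_l=E_{2^j}$, where $2^j\le l<2^{j+1}$. Every point of $W$ is within distance $2l$ of $U_l$, and summing a geometric series gives

$$\Big|\bigcup_{l\ge n}U_l\Big|=O(n^{-p}).\tag{9}$$

In particular, a.e. $t$ belongs to only finitely many $U_l$.

Take a $C^\infty$ function $\sigma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Set

$$\delta_l=\tfrac12(2\kappa^2)^{-l},\qquad \omega_l=2^{1-l}(4l+1)^k,$$

$$\theta(t,x)=-\mathbf 1_W(t)\,x_0+\sum_{l\ge1}\omega_l\,\mathbf 1_{U_l}(t)\,\sigma(x_0/\delta_l).\tag{10}$$

*Regularity.* The series is uniformly bounded and has finitely many nonzero terms for a.e. $t$. Its $\alpha$-Hölder constant in $x$ is at most a constant multiple of $\sum_l\omega_l\delta_l^{-\alpha}$, which is finite by the choice of $\kappa$. Outside a null set, define

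$$\delta(t)=\min\big(\{1\}\cup\{\delta_l:t\in U_l\}\big),$$

and put $\delta=1$ on that null set. For a.e. $t$ we have $\theta(t,x)=-\mathbf 1_W(t)x_0$ when $|x|\le\delta(t)$. This proves property 2 and (A).

The direction $v\equiv1$ gives $h_i(t,v[t])=1-\kappa$ on $A_i$, which proves property 3. The active constraints are linear and the inactive ones are constant, so $\delta$ is an $\eta$-radius for every $\eta$. Property 4 follows from (9) and $\log(1/\delta_l)=O(l)$.

*Optimality.* Let $R\in Z$ be feasible. After discarding a null set of components, we have $R(t)\le\kappa R(t')$ for all adjacent $t,t'$. Each point of $W$ has a neighbour, so $R(t)\le\kappa^2R(t)$ there. Thus $0\le R\le1$ on $W$. Put

$$W_l=\{t\in W:2^{-l}<R(t)\le2^{1-l}\},\qquad U_l'=\{t\in U_l:R(t)\ge2\delta_l\}.$$

If $t\in W_l$, some $t'\in U_l$ lies within distance $2l$ of $t$. Then

$$R(t')\ge\kappa^{-2l}R(t)>2\delta_l,$$

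so $t'\in U_l'$. Paths of length at most $2l$ have at most $(4l+1)^k$ different displacements. Hence $|W_l|\le(4l+1)^k|U_l'|$, and

$$\int_WR\,dt\le\sum_l2^{1-l}|W_l|\le\sum_l\omega_l|U_l'|\le\sum_l\omega_l\int_{U_l}\sigma(R(t)/\delta_l)\,dt.$$

By (10), this says that $\Theta(R)\ge0=\Theta(0)$.

*Absence of multipliers.* For any integrable multiplier, pairing with $v\equiv1$ gives

$$\int_Jw^\sharp\,dt=\int_J\langle w(t),v[t]\rangle\,dt=-|W|-(\kappa-1)\sum_i\int_J\lambda_i\,dt.$$

This is negative, since $|W|>0$ by Lemma 1. Property 5 follows. ∎

**Remark 1.** If the Slater point is not required, the counterexample can be taken to be a linear program. Delete the series in (10) and add the constraint $x_0-\delta(t)\le0$, which is never active at $\bar R=0$. For every feasible $R$, the sets $U_l'$ are then null, so $R=0$ a.e. on $W$. Thus $\bar R$ remains optimal, and properties 3–5 are unchanged.

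**Corollary 1.** *Fix the delays and the horizon, and consider all problems (DP) and all local minimizers satisfying (A).*

1. *The GMFCQ always yields a multiplier in $L^\infty_r$ satisfying the integrated rule if and only if $T<T^*$. This holds for every horizon if and only if the delays are commensurable.*
2. *Let $T>T^*$ and $p>0$. The uniform GMFCQ and $(H_p)$ always yield such a multiplier if and only if $p\ge q-1$.*

*Proof.* The first equivalence follows from Theorems 1 and 3. Commensurable delays have $T^*=\infty$ by Example 1. If $S$ contains an incommensurable pair $\tau,\tau'$, these two delays alone produce infinite components at $T=\tau+\tau'$. Lemma 1 then gives $T^*\le\tau+\tau'$.

For the second assertion, $(H_p)$ implies $(H_{q-1})$ when $p\ge q-1$, so Theorem 2 applies. When $p<q-1$, property 4 shows that the problem in Theorem 3 satisfies $(H_p)$. ∎

## 4 Conclusion

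Under (A), the convexificator rule of [1] extends to delayed problems exactly on the horizons $T<T^*$. On longer horizons it can fail even with affine constraints, a Slater point and singleton convexificators.

With a uniform constraint qualification and $T>T^*$, the sharp substitute is a logarithmic moment of order $q-1$. For the delays $1,\sqrt2,\sqrt3$, no moment is needed below $5(\sqrt2-1)$. The optimal order is one from there up to $6+\sqrt3-4\sqrt2$, and two afterwards.

At the single horizon $T=T^*$, our results place the optimal order between $1$ and $q-1$. They determine it when $q=2$ and leave it open when $q\ge3$.

## References

[1] A. Ansari Ardali, Necessary optimality conditions for non-smooth continuous-time problems using convexificators, *Control Optim. Appl. Math.* 5(1) (2020).

[2] L. Barreira, Ya. Pesin, *Nonuniform Hyperbolicity*, Cambridge University Press, 2007.

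[3] R. Bellman, Bottleneck problems and dynamic programming, *Proc. Natl. Acad. Sci. USA* 39 (1953).

[4] A. Boccia, R. B. Vinter, The maximum principle for optimal control problems with time delays, *SIAM J. Control Optim.* 55 (2017).

[5] A. J. V. Brandão, M. A. Rojas-Medar, G. N. Silva, Nonsmooth continuous-time optimization problems: necessary conditions, *Comput. Math. Appl.* 41 (2001).

[6] C. Castaing, M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer, 1977.

[7] M. R. C. do Monte, V. A. de Oliveira, Necessary conditions for continuous-time optimization under the Mangasarian–Fromovitz constraint qualification, *Optimization* 69 (2020).

[8] M. R. C. do Monte, R. B. Moreira, V. A. de Oliveira, Asymptotic KKT conditions for continuous-time nonlinear programming, arXiv:2605.12751 (2026).

[9] J. Dutta, S. Chandra, Convexifactors, generalized convexity and vector optimization, *Optimization* 53 (2004).

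[10] W. H. Farr, M. A. Hanson, Continuous time programming with nonlinear time-delayed constraints, *J. Math. Anal. Appl.* 46 (1974).

[11] N. J. Fine, H. S. Wilf, Uniqueness theorems for periodic functions, *Proc. Amer. Math. Soc.* 16 (1965).

[12] L. Göllmann, D. Kern, H. Maurer, Optimal control problems with delays in state and control variables subject to mixed control-state constraints, *Optimal Control Appl. Methods* 30 (2009).

[13] T. Guinn, Reduction of delayed optimal control problems to nondelayed problems, *J. Optim. Theory Appl.* 18 (1976).

[14] V. Jeyakumar, D. T. Luc, Nonsmooth calculus, minimality, and monotonicity of convexificators, *J. Optim. Theory Appl.* 101 (1999).

[15] A. S. Kechris, B. D. Miller, *Topics in Orbit Equivalence*, Lecture Notes in Math. 1852, Springer, 2004.

[16] R. W. J. Meester, An algorithm for calculating critical probabilities and percolation functions in percolation models defined by rotations, *Ergodic Theory Dynam. Systems* 9 (1989).

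[17] R. B. Moreira, M. R. C. do Monte, V. A. de Oliveira, A new constraint qualification for continuous-time nonlinear programming based on asymptotic KKT conditions, arXiv:2605.29898 (2026).

[18] R. Tijdeman, L. Zamboni, Fine and Wilf words for any periods, *Indag. Math.* 14 (2003).
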